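# Approachability from Regret Feedback: Two Objectives Are Easy, Three Are Impossible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dann, Mansour, Mohri, Schneider and Sivan showed that, in $\ell_\infty$-approachability, a regret that can be computed can also be minimized. Their learner sees the losses and calls its regret oracle on histories that never took place. We ask what happens when the oracle is called only on the true history, and its answer is the learner's only feedback.

With two objectives nothing is lost: a deterministic, memoryless rule has regret at most $15\sqrt T$ in every separable game. With three objectives the principle fails. In a fixed three-action game that satisfies all of their assumptions, every learner has linear expected regret.

We then study two repairs. If the oracle also names a benchmark attaining the regret, every separable game becomes learnable, but the optimal regret in the same three-action game is $\Theta(T/\log T)$. If it reports the log-partition function in place of the regret, one number per round gives regret $O(T^{3/4})$ for every finite action set.

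## 1 Introduction

Blackwell (1956) determined when a player in a repeated game with vector payoffs can steer the average payoff into a convex set. Many notions of regret are instances of this problem. The payoff has one coordinate per benchmark, the target is the nonpositive orthant, and the regret is the $\ell_\infty$ distance from the cumulative payoff to the target.

Dann et al. (2023) rewrote this distance as a pseudonorm on a space whose dimension does not depend on the number of benchmarks. They deduced a general principle. Under mild conditions on the action and loss sets, an efficient *regret oracle*, which evaluates the regret of a given history, yields an efficient learner with $O(\sqrt T)$ regret.

Their learner observes every loss, and it calls the oracle on synthetic histories built inside a convex optimization routine. The most obvious use of such an oracle is different: evaluate the history that actually occurred and report the result. Think of an auditor who keeps the losses private and publishes only the learner's worst cumulative violation. This suggests the following question.

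> Can a learner minimize its regret if, after each round, it is told that regret exactly and nothing else?

The learner knows the game, sees its own objective without noise, and may probe that objective by randomizing. We show that the answer nevertheless changes abruptly between two objectives and three.

### 1.1 Main results

Let $d$ be the number of objectives, that is, of coordinates of the payoff.

- **Two objectives (Theorem 3.1).** For $d=2$, every separable game has a deterministic learner with regret at most $15\sqrt T$, whose action depends only on the current regret. This order is optimal even with full information.

- **Three objectives (Theorem 3.3).** There is a separable game with three actions and $d=3$ in which one randomized adversary forces expected regret $\Omega(T)$ on every learner. This is our main result.

- **Naming the leader (Theorems 3.4 and 3.5).** If the oracle also names a largest coordinate, every separable game has a learner with regret $O(T/\log T)$. The constant can be bounded independently of $d$. In the three-action game this rate is optimal.

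- **Smoothing the report (Theorem 3.7).** If the oracle reports a log-sum-exp of the coordinates in place of their maximum, a learner with $n$ pure actions can achieve expected regret $O((n\log n\log d)^{1/4}T^{3/4})$.

For the three-action game, the results are as follows.

| Feedback after each round | Optimal regret |
|---|---|
| The loss (classical) | $O(\sqrt T)$ |
| A smoothed regret | $O(T^{3/4})$ |
| The regret and the coordinates attaining the maximum | $\Theta(T/\log T)$ |
| The regret | $\Theta(T)$ |

In Section 4 we draw two contrasts. External regret can be minimized from its own value, for any number of actions. So the equivalence of approachability and external regret minimization (Abernethy et al., 2011) does not extend to this feedback. Also, observing the *Euclidean* distance to the orthant suffices for finite action sets. The two distances vanish together, yet only one of them can always be minimized by watching it.

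### 1.2 Related Work

We know of no earlier study of this feedback model. Potential-based strategies (Hart and Mas-Colell, 2001) and reductions to online linear optimization (Abernethy et al., 2011; Dann et al., 2023) use the payoff vectors. So do the response-based algorithms of Bernstein and Shimkin (2015) and Anagnostides et al. (2026).

In approachability with partial monitoring (Perchet, 2011; Mannor et al., 2014), the signal depends only on the current round. Our signal is a nonlinear function of the whole history, so those characterizations do not apply.

The closest negative result is due to Liu et al. (2026). They prove an $\widetilde\Omega(T)$ lower bound on external regret with two actions when the learner sees a nearly noiseless ranking of the time-averaged utilities. That obstruction disappears once the regret is reported, by Theorem 3.1. Our lower bounds must defeat an exact real-valued signal that responds to the learner's own actions.

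Our hard game is the three-action case of learning against skew-symmetric preference matrices (see Dudík et al., 2015). Dann et al. (2024) used the same game to separate improper from proper $\phi$-regret under full information.

Our algorithms borrow three ideas.

- Varying a gain with the observed error until its sign is right goes back to Nussbaum (1983), in adaptive control.
- Harmonic weights and their analysis by the discrete Hilbert transform were used by Fishelson and Mohri (2026) for calibration and approachability. They average observed outcomes. We average past leaders and add a weighted form of the be-the-leader inequality (Kalai and Vempala, 2005).
- Restarting a bandit algorithm to follow a drifting comparator is standard (Besbes et al., 2014).

## 2 Preliminaries

**Notation.** Superscripts index rounds of vector sequences, and subscripts index their coordinates. We write $\Delta_n$ for the simplex, $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $\max x$ for the largest coordinate of $x$. Routine proofs are in Appendix A, and the cited theorems we use are stated in Appendix B.

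### 2.1 Approachability and regret

A *game* consists of compact convex sets $\mathcal P\subset\mathbb R^n$ and $\mathcal L\subset\mathbb R^m$ and a bilinear map $u:\mathcal P\times\mathcal L\to[-1,1]^d$. In round $t$ the learner picks $p^t\in\mathcal P$ and the adversary picks $\ell^t\in\mathcal L$. Put

$$y^t=u(p^t,\ell^t),\qquad x^t=\sum_{s\le t}y^s,\qquad R_t=\max\{0,\max x^t\}.$$

We call $x^t$ the *state* and $R_t$ the *regret*. A *leader* is an index of a largest coordinate of the state.

All games in this paper are *separable*: for every $\ell$ there is a $p$ with $u(p,\ell)\le0$ coordinatewise. By the minimax theorem, every $\theta\in\mathbb R^d_{\ge0}$ then has a response $p(\theta)\in\mathcal P$ with

$$\langle\theta,u(p(\theta),\ell)\rangle\le0\qquad\text{for all }\ell\in\mathcal L.\tag{1}$$

Following Dann et al. (2023), write $u_i(p,\ell)=\langle v_i,p\otimes\ell\rangle$ with $v_i\in\mathbb R^{nm}$. Then $R_t$ is their pseudonorm $\max\{0,\max_i\langle v_i,\cdot\rangle\}$ evaluated at $\sum_{s\le t}p^s\otimes\ell^s$. Let $D_v$, $D_p$ and $D_\ell$ be the largest Euclidean norms of the $v_i$, of the actions and of the losses.

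### 2.2 Feedback models

After round $t$ the learner observes one of the following.

- *Regret feedback:* the number $R_t$.
- *Labeled regret feedback:* the number $R_t$ and the set of leaders.
- *$F$-feedback:* the number $F(x^t)$, for a known function $F$.

The learner knows the game and the horizon $T$, and may randomize. As in Blackwell's theorem, the adversary sees $p^1,\dots,p^{t-1}$, but not $p^t$, before choosing $\ell^t$. For a deterministic learner, a lower bound in expectation yields a fixed loss sequence with at least that regret. Our lower bounds therefore also hold for the worst-case regret as defined by Dann et al. (2023).

## 3 Main Results

### 3.1 Regret feedback suffices for two objectives

When the regret grows, the learner does not know which objective is responsible. Our learner first blames objective 1 and, if the regret keeps growing, blames objective 2. Its weights are a function of the regret alone, so it retraces its steps when the regret falls.

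Let $B=\sqrt T$ and assume $B\ge4$. Let $q:\mathbb R\to(0,1)$ be the continuous function with

$$q=\tfrac12\text{ on }(-\infty,3B],\qquad q=1-\tfrac2B\text{ on }[4B,9B],\qquad q=\tfrac2B\text{ on }[10B,\infty),$$

that is linear on the two remaining intervals.

> **Algorithm 1.** In round $t$, play $p(\theta)$ for $\theta=\big(q(R_{t-1}),\,1-q(R_{t-1})\big)$.

**Theorem 3.1.** *Every separable game with $d=2$ has a deterministic learner that guarantees $R_T\le15\sqrt T$ under regret feedback.*

*Proof.* For $T<16$ the bound is trivial. Otherwise use Algorithm 1, and define

$$g_1=\frac q{1-q},\qquad g_2=\frac{1-q}q,\qquad G(x)=\int_0^{x_1}g_1+\int_0^{x_2}g_2.$$

The function $q$ is $(1/B)$-Lipschitz with values in $[2/B,1-2/B]$. Hence neither $q$ nor $1-q$ can fall by more than half over a unit distance. Since $1+g_1=1/(1-q)$ and $1+g_2=1/q$,

$$|g_k(z+\xi)-g_k(z)|\le\frac{2|\xi|}B\,(1+g_k(z))^2\qquad(|\xi|\le1,\ k=1,2).\tag2$$

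We show by induction that $G(x^t)\le4t/B$. Write $x=x^{t-1}$ and $y=y^t$. Let $k$ be a leader of $x$, let $j$ be the other index, and put $g=g_k(x_k)$.

The function $G$ is strictly increasing in each coordinate, and $G(x)\le4B=G(2B,2B)$. So $x_j\le2B$, and $g_j=1$ between $x_j$ and $x_j+y_j$. Also $q(R_{t-1})=q(x_k)$. Thus, *whichever index leads*, the algorithm's weights satisfy $\theta_k/\theta_j=g$, and (1) gives $gy_k+y_j\le0$.

Put $y'=\min\{1,-y_j/g\}$. Then $y_k\le y'$, $|y'|\le1$ and $g|y'|\le1$. By (2),

$$G(x+y)-G(x)\le y_j+\int_{x_k}^{x_k+y'}g_k\le y_j+gy'+\frac{(1+g)^2y'^2}B\le\frac4B.$$

This completes the induction, so $G(x^T)\le4B$.

Finally, $g_1\ge B/4$ on $[4B,9B]$ and $g_2\ge B/4$ on $[10B,15B]$. If some coordinate of $x^T$ were at least $15B$, its integral in $G$ would exceed $3B+5T/4$. The other integral is at least $-T$. This would give $G(x^T)>3B+T/4\ge4B$, a contradiction. ∎

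### 3.2 Regret feedback fails for three objectives

#### 3.2.1 The game

The *dueling game* has $\mathcal P=\Delta_3$, losses $\ell=(\ell_{ij})_{i\ne j}\in[0,1]^6$, and

$$u_i(p,\ell)=\sum_{j\ne i}(\ell_{ij}-\ell_{ji})\,p_j.$$

Equivalently, the adversary picks a skew-symmetric $3\times3$ matrix $A$ with entries in $[-1,1]$, and the payoff is $Ap$. Coordinate $i$ is the margin by which alternative $i$ beats the learner's lottery.

Since $\theta^\top A\theta=0$ for every $\theta\in\Delta_3$, the minimax theorem shows that the game is separable. Its loss set is orthant-generating, its action set is a simplex, and its regret is trivial to compute. It therefore meets all the hypotheses of the efficient algorithm of Dann et al. (2023).

We use skew-symmetric matrices $S_1,S_2,Q_2,Q_3$, with entries in $\{0,\pm1\}$, that act on $p\in\Delta_3$ by

$$S_1p=(0,\ p_3,\ -p_2),\qquad S_2p=(-p_3,\ p_3,\ p_1-p_2),\qquad Q_jp=e_j-p_j\mathbf 1.$$

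#### 3.2.2 Mirror phases

Both of our adversaries play in *phases*. At the start of a phase, the adversary relabels the alternatives so that the current state $x$ satisfies $x_1\ge x_2\ge x_3$, and puts

$$a=x_1-x_2,\qquad b=x_1-x_3.$$

It then draws a fresh uniform sign $\sigma$ and plays matrices of the form $C^t+\sigma S^t$. The matrices $C^t,S^t$ and the decision to end the phase depend only on the history before the phase and on the learner's earlier actions within it.

We call the phase a *mirror phase* if, for every action sequence, the two signs produce the same feedback after every round of the phase except possibly the last.

**Lemma 3.2.** *Condition on the learner's random seed and on all earlier signs. Then the length of a mirror phase, and the learner's actions during it, do not depend on $\sigma$.*

*Proof.* Use induction on the rounds. If the actions so far agree for the two signs, then the phase ends for both or continues for both. If it continues, the feedback so far agrees, and hence so does the next action. ∎

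So the phase ends in one of two equally likely states $z^+$ and $z^-$, both produced by the same actions.

#### 3.2.3 The lower bound

The adversary first moves coordinate 2 while the leader hides it: up to the leader if $\sigma=+1$, and down if $\sigma=-1$. It then raises coordinate 2 in the first case and coordinate 1 in the second, at the same speed. The learner sees its regret rise and cannot tell why. It can stop the rise by abandoning action 3, but a small drift $Q_3$ then lifts coordinate 3 at no cost to the others.

**Theorem 3.3.** *In the dueling game with regret feedback, there is an adversary against which every learner has $\mathbb E R_T\ge10^{-5}\,T-1$.*

*Proof.* Let $\gamma=1/200$. A phase has up to three parts.

1. **Stage 1.** Let $M_1$ be $\gamma$ times the sum of $p_3$ over the rounds of this stage so far. While $a-M_1>\gamma$, play $\gamma\big(\sigma S_1+\frac1{72}Q_3\big)$.
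2. **Alignment.** Put $\rho=a-M_1\in[0,\gamma]$, and play $\rho Q_2$ once.
3. **Stage 2.** Play $\frac12\big(\sigma S_2+\frac16Q_3\big)$ repeatedly.

The phase ends as soon as coordinate 3 is the unique leader for at least one of the two signs. The adversary can test this, because it knows the past actions. All the matrices have entries in $[-1,1]$.

*Step 1: the two states.* Consider any moment in the phase. Let $n_1,n_2$ be the numbers of rounds played so far in the two stages, and put $N_1=\gamma n_1$ and $N_2=n_2/2$. Let $M_2$ be half the sum of $p_3$ over Stage 2, and let $M=M_1+M_2$. Set $\rho=0$ if the alignment has not occurred. Summing the payoffs gives the state

$$z^\sigma=c\,\mathbf 1+\big(-\sigma M_2,\ \ -a'+\sigma M,\ \ -b'+\sigma Z\big),\tag3$$

where

$$a'=a-\rho,\qquad b'=b-\frac{N_1}{72}-\frac{N_2}6,\qquad Z=-\gamma\sum_{\text{Stage 1}}p_2+\frac12\sum_{\text{Stage 2}}(p_1-p_2).$$

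The number $c$ does not depend on $\sigma$, and

$$c\ge x_1-\frac{M_1}{72}-\frac{M_2}6-\rho,\qquad Z\le N_2.\tag4$$

Before the alignment, $M_2=0$ and $a'\ge M_1$. After it, $a'=M_1$. In both cases,

$$\max\{z^\sigma_1,z^\sigma_2\}=c+M_2\qquad\text{for both signs.}\tag5$$

The phase therefore ends exactly when $|Z|>b'+M_2$. Until then the two signs give the same regret, so this is a mirror phase. The alignment round changes none of $Z,b',M_2$, so the phase cannot end in that round.

*Step 2: the states spread out.* Let $r(z)=\max z-\min z$ and $\bar r=\frac12\big(r(z^+)+r(z^-)\big)$. By (3) and (5),

$$r(z^\sigma)\ge M_2+b'-\sigma Z,\qquad r(z^-)\ge z^-_1-z^-_2=M_2+a'+M\ge2M.\tag6$$

Hence, at every moment,

$$\bar r\ge b'+M_2\qquad\text{and}\qquad\bar r\ge M.\tag7$$

When the phase ends, we claim that also

$$\bar r\ge b'+M-N_2.\tag8$$

If $-Z>b'+M_2$, then (6) gives $r(z^+)\ge2b'$ and $r(z^-)\ge2M$, so $\bar r\ge b'+M$. If $Z>b'+M_2$, then $b'\le N_2$ by (4), and (8) follows from $\bar r\ge M$.

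*Step 3: a potential increases.* Define

$$\Psi(z)=z_1+z_2+z_3+\tfrac12r(z),\qquad\bar\Psi=\tfrac12\big(\Psi(z^+)+\Psi(z^-)\big).$$

We have $\Psi(x)=3x_1-a-b/2$ and $\bar\Psi=3c-a'-b'+\bar r/2$. Using (4),

$$\bar\Psi-\Psi(x)\ \ge\ \frac{N_1}{144}+\frac{N_2}{12}-2\rho+\frac12\Big(\bar r-b'-M_2-\frac{M_1}{12}\Big).\tag9$$

Suppose the phase has ended. Add $\frac{11}{12}$ of the first inequality in (7) to $\frac1{12}$ of (8). This shows that the bracket in (9) is at least $-N_2/12$. With $\delta=1/28800$, we obtain

$$\bar\Psi-\Psi(x)\ \ge\ \delta n_1+\frac{n_2}{48}-2\rho\ \ge\ \delta\cdot(\text{length of the phase}).\tag{10}$$

For the last inequality, note that if the alignment occurred, then $n_2\ge1$ and $n_2/48-1/100\ge\delta(n_2+1)$.

*Step 4: the horizon.* Every $z$ satisfies

$$3\max z\ge\Psi(z)+\tfrac12r(z).\tag{11}$$

Suppose the horizon interrupts a phase. By (7), the bracket in (9) is at least $-M_1/12$, while the extra term in (11) averages to at least $M_1/2$. Therefore

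$$\tfrac32\big(\max z^++\max z^-\big)\ \ge\ \Psi(x)+\delta(n_1+n_2)-\tfrac1{100}.\tag{12}$$

The interrupted phase has length at most $n_1+n_2+1$.

Now fix the learner's seed. We claim that if a phase starts from state $x$ after $t$ rounds, then the conditional expectation of $3\max x^T$ is at least

$$\Psi(x)+\delta(T-t)-\tfrac1{50}.$$

For $t=T$ this follows from (11). For an interrupted phase it follows from Lemma 3.2 and (12). For any other phase it follows from Lemma 3.2 and (10), by backward induction on $t$. Taking $t=0$ gives $\mathbb ER_T\ge T/86400-1/150$. ∎

Duplicating coordinates extends the theorem to every $d\ge3$. The proof also applies if the learner is shown the entire past at the start of every phase. We have not optimized the constant.

### 3.3 Algorithms for labeled regret feedback

The adversary above hides the identity of the leader. We now show that revealing it makes every game learnable. Let $i_s$ be any leader after round $s$.

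> **Algorithm 2.** In round $t$, play $p(\theta^t)$ for $\displaystyle\theta^t=\sum_{s=1}^{t-1}\frac{e_{i_s}}{t-s}$.

Condition (1) involves $\theta^t$ only through $\sum_{s<t}v_{i_s}/(t-s)$. The algorithm can therefore be run in the $nm$-dimensional space of the pseudonorm.

**Theorem 3.4.** *In every separable game, Algorithm 2 guarantees, for all $T$,*

$$R_T\le\frac{(\beta+2)\,T}{1+\ln T},\qquad\text{where }\ \beta=\min\big\{2e\max\{2,\ln d\},\ \pi D_vD_pD_\ell\big\}.$$

*Proof.* Let $\mu_t=\max x^t$. Put $w_0=1$ and $w_h=1/h$ for $h\ge1$. Since $i_s$ leads at time $s$, for every $k\le s$ we have

$$\sum_{t=k}^sy^t_{i_s}=\mu_s-x^{k-1}_{i_s}\ge\sum_{t=k}^s(\mu_t-\mu_{t-1}).$$

The sequence $t\mapsto w_{s-t}$ is nonnegative and nondecreasing on $\{1,\dots,s\}$. It is thus a nonnegative combination of indicators of the sets $\{k,\dots,s\}$, and so

$$\sum_{t\le s}w_{s-t}\,y^t_{i_s}\ge\sum_{t\le s}w_{s-t}(\mu_t-\mu_{t-1}).$$

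Sum this over $s\le T$. Since $\mu_{T-h}\ge\mu_T-h$, the right side sums to

$$\sum_{h=0}^{T-1}w_h\,\mu_{T-h}\ge W\mu_T-T,\qquad\text{where }W=\sum_{h=0}^{T-1}w_h\ge1+\ln T.$$

On the left side, the terms with $t=s$ contribute at most $T$. Moreover, (1) gives $\sum_t\langle\theta^t,y^t\rangle\le0$, which says that $\sum_s\sum_{t>s}y^t_{i_s}/(s-t)\ge0$. Adding this quantity to the left side yields

$$W\mu_T\le2T+\sum_{s=1}^T(Hy)^s_{i_s},\qquad\text{where }(Hy)^s=\sum_{t\le T,\ t\ne s}\frac{y^t}{s-t}.$$

It remains to bound the last sum by $\beta T$. Take $\alpha=\max\{2,\ln d\}$. Hölder's inequality and Theorem B.1 bound it by

$$T^{1-1/\alpha}\Big(\sum_{i,s}|(Hy)^s_i|^\alpha\Big)^{1/\alpha}\le T^{1-1/\alpha}\cdot2\alpha\,(dT)^{1/\alpha}\le2e\alpha T.$$

Alternatively, $(Hy)^s_i=\langle v_i,(H\tilde y)^s\rangle$ with $\tilde y^t=p^t\otimes\ell^t$. Cauchy–Schwarz and Theorem B.1 with exponent 2 then bound it by

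$$D_v\sqrt T\Big(\sum_s\|(H\tilde y)^s\|_2^2\Big)^{1/2}\le\pi D_vD_pD_\ell\,T.\qquad∎$$

### 3.4 A matching lower bound for labeled regret feedback

Algorithm 2 ignores the value of the regret. With two objectives, the value alone improves the rate to $\sqrt T$. With three, the value and the label together cannot improve it at all.

**Theorem 3.5.** *In the dueling game with labeled regret feedback, there is an adversary against which every learner has*

$$\mathbb ER_T\ge\frac T{16000\,\ln(T+2)}.$$

*Proof.* Let $\kappa=1/\ln(T+2)$ and $\varepsilon=\kappa/324$. A phase consists of $s=\max\{1,\lfloor a\rfloor\}$ rounds of the matrix $\frac12(\sigma S_1+\varepsilon Q_3)$. The adversary starts new phases as long as fewer than $T/2$ rounds have elapsed, and afterwards plays the zero matrix.

Each round changes the difference of any two coordinates by at most 1. So $a\le t$ for a phase starting after $t$ rounds, and every phase finishes by round $T$. Also, after $j$ rounds of a phase with $1\le j<s$, coordinate 1 is the unique leader. Its value does not depend on $\sigma$, so these are mirror phases.

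On $[-1,T]$ define

$$\varphi(z)=\int_0^z\Big(1+\kappa\ln\frac{T+2}{v+2}\Big)\,dv,\qquad\text{so that}\quad1\le\varphi'\le2,\quad\varphi''(z)=-\frac\kappa{z+2}.$$

Let $\Phi(z)=6\max z-\sum_i\varphi(\max z-z_i)$. Then $\Phi(0)=0$ and $\Phi(z)\le6\max z$.

The function $\nu\mapsto6\nu-\sum_i\varphi(\nu-z_i)$ is nondecreasing on $[\max z-1,\max z]$. At the end of a phase, $z_1^\sigma\ge\max z^\sigma-1$. Hence

$$\Phi(z^\sigma)\ge6z^\sigma_1-\varphi(z^\sigma_1-z^\sigma_2)-\varphi(z^\sigma_1-z^\sigma_3).$$

At the start of the phase, $\Phi(x)=6x_1-\varphi(a)-\varphi(b)$.

Let $N=s/2$, and let $M$ and $M'$ be half the sums of $p_3$ and of $p_2$ over the phase. By Lemma 3.2 these do not depend on $\sigma$, and

$$z_1^\sigma=x_1-\varepsilon M,\qquad z_1^\sigma-z_2^\sigma=a-\sigma M,\qquad z_1^\sigma-z_3^\sigma=b-\varepsilon N+\sigma M'.$$

Concavity and $\varphi'\ge1$ give

$$\mathbb E_\sigma\,\varphi(b-\varepsilon N+\sigma M')\le\varphi(b)-\varepsilon N.$$

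Since $a+M+2\le\frac32s+3\le9N$, the formula for $\varphi''$ gives

$$\mathbb E_\sigma\,\varphi(a-\sigma M)\le\varphi(a)-\frac{\kappa M^2}{18N}.$$

Combining these bounds and substituting $\kappa=324\varepsilon$,

$$\mathbb E_\sigma\Phi(z^\sigma)-\Phi(x)\ge\varepsilon\Big(N-6M+\frac{18M^2}N\Big)=\frac{\varepsilon N}2+\frac{18\varepsilon}N\Big(M-\frac N6\Big)^2\ge\frac{\varepsilon s}4.$$

The phases cover at least $T/2$ rounds. Therefore $6\,\mathbb E\max x^T\ge\varepsilon T/8$, which proves the claim because $48\cdot324<16000$. ∎

### 3.5 Recovering polynomial rates by smoothing

Both lower bounds use the fact that a maximum ignores the coordinates below it. A smooth report avoids this, and a single number per round then gives a polynomial rate.

Call a differentiable $F:\mathbb R^d\to\mathbb R$ an *$\eta$-smooth report* if, for all $x,x'$,

$$\nabla F(x)\ge0,\qquad\|\nabla F(x)\|_1\le1,\qquad\|\nabla F(x)-\nabla F(x')\|_1\le\eta\|x-x'\|_\infty.$$

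**Lemma 3.6.** *Let $\mathcal P=\Delta_n$ with $n\ge2$, let $F$ be an $\eta$-smooth report, and let $1\le h\le T$ be an integer. In every separable game, some learner with $F$-feedback achieves*

$$\mathbb EF(x^T)\le F(0)+\eta hT+6T\sqrt{(n\ln n)/h}.$$

The natural choice is the log-partition function

$$F_\eta(x)=\frac1\eta\ln\Big(1+\sum_{i=1}^de^{\eta x_i}\Big).$$

With the zero benchmark included, it is the convex conjugate of the scaled entropy behind the maxent regularizer of Dann et al. (2023).

**Theorem 3.7.** *Let $\mathcal P=\Delta_n$ and $n,d\ge2$. For a suitable $\eta$ depending on $n,d,T$, every separable game has a learner with $F_\eta$-feedback and*

$$\mathbb ER_T=O\big((n\log n\log d)^{1/4}\,T^{3/4}\big).$$

Both proofs are in Appendix A. We do not know whether the exponent $3/4$ is optimal.

## 4 Applications

### 4.1 External regret

Let $\mathcal P=\Delta_K$, $\mathcal L=[0,1]^K$ and $u_i(p,\ell)=\langle p,\ell\rangle-\ell_i$. Here the learner's action affects every coordinate equally, so changes in the regret act as bandit feedback.

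**Proposition 4.1.** *For external regret with regret feedback, some learner achieves $\mathbb ER_T=O\big(\sqrt{KT\log(KT)}\big)$.*

The proof is in Appendix A. Together with Theorem 3.3, this shows that under regret feedback, general approachability is strictly harder than external regret minimization.

### 4.2 Euclidean approachability

Suppose $\mathcal P=\Delta_n$ and the learner observes $\|x^t_+\|_2$, the Euclidean distance from the state to the nonpositive orthant. Let $\psi(0)=0$ and $\psi'(r)=\min\{1,\lambda r\}$. The learner can then compute

$$F(x)=\psi(\|x_+\|_2)/\sqrt d.$$

The gradient of $F$ is $d^{-1/2}$ times the projection of $\lambda x_+$ onto the Euclidean unit ball. Hence $F$ is a $\lambda\sqrt d$-smooth report. Moreover, $R_T\le\sqrt d\,F(x^T)+1/(2\lambda)$.

Lemma 3.6 with $\lambda=T^{-3/4}$ and $h=\lceil\sqrt T\rceil$ gives $\mathbb ER_T=O(T^{3/4})$ for fixed $n$ and $d$. In the dueling game, then, the $\ell_\infty$ distance can be minimized by watching the $\ell_2$ distance, but not by watching the $\ell_\infty$ distance itself.

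### 4.3 Swap regret

For swap regret with $K$ actions we have $n=K$, $d=K^K$, $D_v\le\sqrt{2K}$, $D_p=1$ and $D_\ell=\sqrt K$. A learner told only a currently best swap function has regret $O(KT/\log T)$, by Theorem 3.4. A learner told only the log-partition function has expected regret $O(\sqrt{K\log K}\,T^{3/4})$, by Theorem 3.7. Our results do not settle the remaining case.

**Open Question 1.** Can a learner that observes only its current swap regret make it sublinear?

## 5 Conclusion

Observing the regret is enough to minimize it in every separable game precisely when there are at most two objectives. Beyond that, a general learner needs a different report. The identity of the worst benchmark restores vanishing average regret, at an optimal rate of $1/\log T$. A smoothed regret restores a polynomial rate for finite action sets.

Our lower bounds cover deterministic learners facing fixed sequences and randomized learners facing adaptive adversaries. Whether randomization helps against an oblivious adversary remains open.

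## Appendix A: Omitted proofs

### A.1 Proof of Lemma 3.6

Split the rounds into blocks of length $h$. In each block, run a fresh copy of Exp3 on the $n$ pure actions with losses

$$c^t_j=F\big(x^{t-1}+u(e_j,\ell^t)\big)-F(x^{t-1})\in[-1,1].$$

The loss of the chosen action is the difference of two consecutive reports, so the learner observes it.

Condition on the history before a block. Let $\theta$ be the gradient of $F$ at the state where the block starts, and let $p^*=p(\theta)$. Throughout the block, the segment from $x^{t-1}$ to $x^{t-1}+u(e_j,\ell^t)$ stays within $\ell_\infty$ distance $h$ of that state. Hence

$$c_j^t\le\langle\theta,u(e_j,\ell^t)\rangle+\eta h,$$

and (1) gives $\sum_jp^*_jc^t_j\le\eta h$.

Average the Exp3 bound of Theorem B.2 over $j\sim p^*$, padding a short last block with zero losses. The expected increase of $F$ over a block is at most $\eta h$ times its length, plus $2\sqrt{2hn\ln n}$. There are at most $2T/h$ blocks, and $4\sqrt2<6$. ∎

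### A.2 Proof of Theorem 3.7

The gradient of $F_\eta$ is a sub-probability vector. Its Hessian, evaluated on two vectors, is $\eta$ times their covariance under the Gibbs distribution on $d+1$ points, where both vectors are extended by a zero. So $F_\eta$ is an $\eta$-smooth report. Also $R_T\le F_\eta(x^T)$ and $F_\eta(0)=\Lambda/\eta$, with $\Lambda=\ln(d+1)$.

Let $\nu=n\ln n$. If $T\le\nu\Lambda$, the claim follows from $R_T\le T$. Otherwise take $h=\lceil\sqrt{T\nu/\Lambda}\rceil\le T$ and $\eta=\sqrt{\Lambda/(hT)}$. Lemma 3.6 gives

$$\mathbb ER_T\le2\sqrt{\Lambda hT}+6T\sqrt{\nu/h}=O\big((\nu\Lambda)^{1/4}T^{3/4}\big).\qquad∎$$

### A.3 Proof of Proposition 4.1

Let $L_t=\min_j\sum_{s\le t}\ell^s_j$ and $c^t_j=\ell^t_j-(L_t-L_{t-1})\in[-1,1]$. If $R_{t-1}\ge1$ and the learner plays the pure action $j$, then $R_t-R_{t-1}=c^t_j$.

When $R_{t-1}<1$, the learner discards any running copy of Exp3.P and plays arbitrarily. When $R_{t-1}\ge1$, it follows its running copy on the losses $c^t$. If there is none, it starts one, tuned for the remaining horizon and for failure probability $1/T^2$. By a union bound over starting times, with probability at least $1-1/T$ any copy that survives to round $T$ obeys Theorem B.2.

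If $R_{T-1}<1$, then $R_T<2$. Otherwise the surviving copy started in some round $s$ with $R_{s-1}<2$. For an action $j^*$ that is best at time $T$,

$$\sum_{t=s}^Tc^t_{j^*}=L_{s-1}-\sum_{t<s}\ell^t_{j^*}\le0.$$

So $R_T\le2+10.3\sqrt{KT\ln(KT^2)}$ on the good event. The bad event adds at most 1 to the expectation. ∎

## Appendix B: General theorems from analysis and bandit learning

**Theorem B.1** (Bañuelos and Kwaśnicki, 2019). *Let $\alpha\ge2$ and $a\in\ell^\alpha(\mathbb Z)$, and put $(Ha)_s=\sum_{t\ne s}a_t/(s-t)$. Then*

$$\|Ha\|_\alpha\le\pi\cot\Big(\frac\pi{2\alpha}\Big)\|a\|_\alpha.$$

*The constant equals $\pi$ for $\alpha=2$ and is always at most $2\alpha$.*

**Theorem B.2** (Auer et al., 2002, in the form of Bubeck and Cesa-Bianchi, 2012, Theorems 3.1 and 3.2, rescaled). *Consider $h$ rounds with $K\ge2$ arms and losses $c^t\in[-1,1]^K$ that may depend on earlier plays. The learner draws an arm $j_t$ and observes only $c^t_{j_t}$. With suitable parameters, Exp3 guarantees, for each fixed arm $j$,*

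$$\mathbb E\sum_t\big(c^t_{j_t}-c^t_j\big)\le2\sqrt{2hK\ln K}.$$

*For each $\zeta\in(0,1)$, Exp3.P with suitable parameters guarantees, with probability at least $1-\zeta$,*

$$\sum_tc^t_{j_t}-\min_j\sum_tc^t_j\le10.3\sqrt{hK\ln(K/\zeta)}.$$
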